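\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Exact Price of Noise in Linear Distributed Optimization Over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How accurate can distributed optimization be over noisy directed links, and how much is lost by using only row-stochastic weights? We answer both questions for linear algorithms, a class that contains distributed gradient descent, gradient tracking, Push--Pull, Xi-row and their noise-robust variants. For smooth strongly convex objectives on any strongly connected network, the least worst-case mean-square error with transmit energy $E$ per agent is $(V^*+o(1))/E$, where $V^*$ is the value of an explicit semidefinite program. The lower bound holds at every energy and allows unlimited memory, bandwidth and knowledge of the network. The matching upper bound comes from a single-loop row-stochastic algorithm, termed AR-row, that never estimates the left eigenvector. When incoming links are received separately, $V^*$ is a closed-form combination of effective resistances of the underlying \emph{undirected} graph. Link directions then have no effect on the limit, and knowing the out-neighbors brings no gain. By contrast, the eigenvector-scaled method R-Xi-row can miss the limit by a factor exponential in the number of agents, even when it is given the exact eigenvector.
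\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{N}{etworks} of sensors, vehicles and computers often have to take a common decision from data that no single member holds. The standard model has $n$ agents that seek
\begin{equation}\label{problem}
x^*=\arg\min_{x\in\R^d}F(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ knows $f_i$. Since distributed gradient descent \cite{nedic09}, most methods for \eqref{problem} have combined local gradients and neighbors' messages linearly.

One-way links complicate this approach, because doubly stochastic weights are then hard to obtain. Subgradient-push \cite{nedic15} and Push--Pull \cite{pushpull} use column-stochastic weights, for which a sender needs information about its audience. The Xi-row family \cite{mai,xirow} needs only row-stochastic weights. In return, each agent divides its gradient by an estimate of its entry $r_i$ of the left Perron eigenvector.

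When every message is noisy, the known rates of these methods are sublinear. Two-timescale gradient descent has mean-square error $\mathcal O(k^{-1/2})$ after $k$ iterations \cite{reisizadeh}. Robust versions of Push--Pull were developed in \cite{pu20,wangbasar}, and variance-reduced aggregation gives $\mathcal O(k^{-1+\epsilon})$ with Push--Pull weights \cite{vra} and $\mathcal O(k^{-1})$ on undirected graphs \cite{zhaoliu}. Wang, Wang and Cao \cite{source} treated the purely row-stochastic case, in which the eigenvector estimate is corrupted too. Their method, R-Xi-row, has a rate close to $\mathcal O(k^{-1/3})$.

These results suggest that directed graphs are harder than undirected ones, and that the row-stochastic setting is hardest. However, each is an upper bound for one recursion. The asymptotic covariances in \cite{rajagopal} also concern a fixed recursion, and the lower bounds for analog transmission in \cite{jha} concern a single hop. To our knowledge, the best accuracy of linear algorithms on a general noisy network was not known, even for averaging.

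In this paper, we determine that accuracy, including the leading constant. Since additive noise can be made negligible by amplifying all messages, we compare algorithms at equal transmit energy $E$. At constant power, $E$ is proportional to the running time. The contributions are as follows.

1) We prove a nonasymptotic lower bound for every linear algorithm (Theorem~\ref{thm:lower}). It follows from an identity that ties the response of an algorithm to noise to its response to the data.

2) We develop the amplified-residual row-stochastic algorithm, AR-row. All of its messages are noisy, and it uses neither out-degrees nor the left eigenvector. It converges almost surely at bounded power, and its error matches the lower bound (Theorems~\ref{thm:as} and~\ref{thm:rate}). The nonconvex problem of designing the best linear algorithm is thereby reduced, asymptotically, to a semidefinite program (Theorem~\ref{thm:limit}).

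3) We solve this program when links are received separately. For example, to average numbers $b_1,\dots,b_n$ with $\frac1n\sum_jb_j^2\le1$, the optimal error of agent $i$ is
\begin{equation}\label{headline}
\frac{1+o(1)}{E}\cdot\frac1n\sum_{j=1}^nR_{ij}.
\end{equation}
Here $R_{ij}$ is the effective resistance obtained by replacing each link, \emph{whatever its direction}, with a resistor equal to its noise variance. When only a noisy weighted sum is received, as in \cite{source}, a resistance formula is correct within the largest in-degree. On a chain where the optimal constant is $\mathcal O(n)$, that of R-Xi-row is $\Omega(4^n/n^3)$.

Several ideas come from other areas. For one source and one destination, bounds on linear relay networks and their comparison with resistor networks go back to Elias \cite{elias}. For two terminals, the signal-to-noise ratio of a linear scheme is at most the sum of the forward and feedback ratios \cite{elias,butman}, and asymptotically optimal feedback codes are given in \cite{chance,kkt}. Formula \eqref{headline} extends this addition of opposite links to networks in which every agent is both a source and a destination. Effective resistance is also the variance of least-squares estimation from relative measurements \cite{barooah}. Our results show that optimization over one-way noisy links reduces to an estimation problem of that kind. Nonlinear error-correcting protocols, such as that of \cite{schulman}, lie outside our lower bound.

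Section~\ref{sec:problem} states the problem and examines eigenvector scaling. Section~\ref{sec:alg} presents AR-row. Section~\ref{sec:analysis} proves its convergence and optimality. Section~\ref{sec:examples} evaluates the limit on several networks, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} The all-ones vector and the $i$th unit vector of $\R^n$ are $\one$ and $\one_i$. Semicolons denote vertical stacking, and $\otimes$ is the Kronecker product. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_Q^2=v^\top Qv$. The pseudoinverse of $A$ is $A^\dagger$. For a random vector, $\|v\|_{L^2}=(\E\|v\|^2)^{1/2}$.

\section{Problem Statement}\label{sec:problem}
This section defines the channel, the problem class and the admissible algorithms. It then shows that eigenvector scaling can be very inefficient.

\subsection{Problem Formulation}
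Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. In time slot $t$, each agent $j$ broadcasts a real number $u_{j,t}$. A vector message takes one slot per entry. Agent $i$ listens through a nonempty finite set $\mathcal A_i$ of \emph{ports}, and we write $o(a)=i$ for $a\in\mathcal A_i$. Port $a$ reads
\begin{equation}\label{channel}
\hat u_{a,t}=\sum_{j=1}^nw_{aj}u_{j,t}+\sigma_ae_{a,t},
\end{equation}
where the probability vector $w_a$ and the noise level $\sigma_a>0$ are known to $o(a)$. This covers the two usual models.
\begin{itemize}
\item In the \emph{aggregated model} of \cite{source}, agent $i$ has one port, whose weights form the $i$th row of a row-stochastic matrix.
\item In the \emph{link model}, agent $i$ has one port with $w_a=\one_j$ for each link from an agent $j$ to $i$.
\end{itemize}
Averaging the readings of agent $i$ gives the noisy mixing state $\sum_jW_{ij}u_{j,t}+\text{noise}$, where $W_{ij}=|\mathcal A_i|^{-1}\sum_{a\in\mathcal A_i}w_{aj}$.

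\begin{assumption}[Network]\label{ass:net}
The row-stochastic matrix $W$ is irreducible, that is, the network is strongly connected.
\end{assumption}

Fix constants $\mu,L,D,\zeta>0$ and $L_2\ge0$. Let $H=(H_1,\dots,H_n)$ be symmetric matrices with $\mu I\preceq H_i\preceq LI$, and put $\bar H=\frac1n\sum_iH_i$.

\begin{assumption}[Problem]\label{ass:prob}
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and
\begin{gather}
\frac{\|x^*\|^2}{D^2}+\frac1{n\zeta^2}\sum_{i=1}^n\|\nabla f_i(x^*)\|^2\le1,\label{size}\\
\|\nabla f_i(x)-\nabla f_i(x^*)-H_i(x-x^*)\|\le L_2\|x-x^*\|^2\quad\text{for all }x\text{ and }i.\label{second}
\end{gather}
The class of these instances is denoted by $\mathcal P(H)$.
\end{assumption}

Thus $D$ bounds the solution and $\zeta$ bounds the heterogeneity. Condition \eqref{second} holds with $H_i=\nabla^2f_i(x^*)$ when the Hessians are Lipschitz, as in regularized logistic regression. The \emph{averaging problem} is the case $d=\mu=L=D=\zeta=1$. There $f_i(x)=\frac12(x-b_i)^2$ up to a constant, and \eqref{size} reads $\|b\|^2\le n$.

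\begin{assumption}[Noise]\label{ass:noise}
The $e_{a,t}$ are independent, with mean zero, variance one and $\E e_{a,t}^4\le\nu$.
\end{assumption}

\begin{definition}[Linear algorithm]\label{def:linear}
An algorithm runs for a fixed finite number of slots, after which agent $i$ outputs an estimate $x_i$. It is \emph{linear} if, on the instances $\nabla f_j(x)=H_jx-b_j$, each transmission of agent $j$ and its output are affine functions of $b_j$ and of its own earlier readings. The coefficients may depend on the slot, the entire network, $H$, and a shared random element $\omega$ that is independent of the noise and whose law does not depend on $b$.
\end{definition}

Every method that forms linear combinations of messages, gradients and proximal points is linear, with any memory and any gains. R-Xi-row is covered by taking $\omega$ to be the noise in its eigenvector recursion, which is then run free of charge.

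An algorithm has \emph{energy} $E$ if $\sum_t\E u_{j,t}^2\le E$ for every agent $j$ and every instance in $\mathcal P(H)$. Its error at agent $i$, and the optimal error, are
\[
\varepsilon_i=\sup_{\mathcal P(H)}\E\|x_i-x^*\|^2,\qquad
\varepsilon_i^*(E)=\inf\{\varepsilon_i:\text{linear algorithms of energy }E\}.
\]
Our goal is to find $\lim_{E\to\infty}E\,\varepsilon_i^*(E)$.

\subsection{Scaling by the Left Eigenvector Does Not Reach the Limit}
Consider the averaging problem in the aggregated model, with primitive $W$ and $\sigma_a=\sigma$. Let $r^\top W=r^\top$, $r^\top\one=1$ and $r_{\min}=\min_ir_i$. Give R-Xi-row \cite{source} the exact scaling $\kappa=\diag(1/(nr_i))$ for free. With positive gains, deterministic initial states and $W_k=(1-\beta_k)I+\beta_kW$, it broadcasts the entries of $\mathbf x_k$ and $\mathbf z_k$ and updates
\begin{equation}\label{rxi}
\begin{aligned}
\mathbf z_{k+1}&=W_k\mathbf z_k+\beta_k\sigma\mathbf e^z_k+\alpha_k\kappa(\mathbf x_k-b),\\
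\mathbf x_{k+1}&=W_k\mathbf x_k+\beta_k\sigma\mathbf e^x_k-(\mathbf z_{k+1}-\mathbf z_k).
\end{aligned}
\end{equation}
Let $\varepsilon_{i,k}$ and $E_k$ be its error and energy after $k$ iterations.

\begin{proposition}\label{prop:scaling}
Let $\Sigma_k=\sum_{t<k}(\alpha_t/\beta_t)^2$. Then
\begin{equation}\label{rxilower}
\varepsilon_{i,k}\ge\frac{\sigma^2}{n(\Sigma_k+\sigma^2)}.
\end{equation}
If also $\beta_k\to0$, $\sum_k\beta_k=\infty$, $\alpha_k/\beta_k$ has a finite limit, and $\varepsilon_{j,k}\to0$ for all $j$, then
\begin{equation}\label{rxienergy}
\liminf_{k\to\infty}E_k\varepsilon_{i,k}\ge\frac{\sigma^2}{8n^3r_{\min}^2}.
\end{equation}
\end{proposition}

\begin{proof}
The iterate $x_{i,k}$ is affine in $b$ and the noise. Let $\mathbf a$ and $\mathbf v$ be its coefficient vectors for $b$ and $(\mathbf e^z_t)_{t<k}$. Averaging the errors at $b$ and $-b$ and maximizing over $\|b\|^2\le n$ gives $\varepsilon_{i,k}\ge\|\mathbf v\|^2+n\|\mathbf a-\one/n\|^2$. Since $\kappa r=\one/n$, the inputs $b=r$ and $\mathbf e^z_t=\alpha_t\one/(n\sigma\beta_t)$ cancel in \eqref{rxi}. Hence $|\mathbf a^\top r|\le\|\mathbf v\|\sqrt{\Sigma_k/(n\sigma^2)}$. As $\|r\|\le1$, the Cauchy--Schwarz inequality yields
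\[
\frac1{n^2}\le\big(|\mathbf a^\top r|+\|\mathbf a-\one/n\|\big)^2\le\varepsilon_{i,k}\Big(\frac{\Sigma_k}{n\sigma^2}+\frac1n\Big),
\]
which is \eqref{rxilower}.

Let $\varrho=\lim\alpha_k/\beta_k$. If $\varrho=0$, then $k\varepsilon_{i,k}\to\infty$, while the instance $b=\one$ gives $\liminf E_k/k\ge1$. So \eqref{rxienergy} holds.

If $\varrho>0$, choose $j$ with $r_j=r_{\min}$, and take $b_j=\sqrt{n-1}$ and $b_l=-1/\sqrt{n-1}$ for $l\ne j$. Then $x^*=0$, so $\E\mathbf x_k\to0$. The vector $\mathbf s_k=(I-W)\E\mathbf z_k+\varrho\kappa b$ satisfies $r^\top\mathbf s_k=0$ and $\mathbf s_{k+1}=W_k\mathbf s_k+o(\beta_k)$. On $r^\perp$, the matrix $W$ is a strict contraction in some norm. Since $\sum\beta_k=\infty$, it follows that $\mathbf s_k\to0$. Looking at the $j$th entry,
\[
\liminf_{k\to\infty}2\|\E\mathbf z_k\|\ge\frac{\varrho\sqrt{n-1}}{nr_{\min}}.
\]
Because $nE_k\ge\sum_{t<k}\|\E\mathbf z_t\|^2$, we get $\liminf E_k/k\ge\varrho^2/(8n^2r_{\min}^2)$. By \eqref{rxilower}, $\liminf k\varepsilon_{i,k}\ge\sigma^2/(n\varrho^2)$. Multiplying the two bounds proves \eqref{rxienergy}.
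\end{proof}

The condition $\alpha_k/\beta_k\to0$ imposed in \cite{source} therefore excludes the rate $1/k$ for \eqref{rxi}. Dropping that condition still leaves the factor $r_{\min}^{-2}$, which can be exponential in $n$.

\section{The Proposed Algorithm: AR-row}\label{sec:alg}
The energy in \eqref{rxi} is spent on magnified local gradients, which do not vanish at the optimum. AR-row magnifies only quantities that tend to zero. To produce such quantities, each agent estimates both $x^*$ and all the gradients $\nabla f_l(x^*)$.

Let $m=nd$. For $\theta=(\theta^1;\dots;\theta^n)\in\R^m$ with block mean $\bar\theta\in\R^d$, define
\begin{equation}\label{XG}
X\theta=D\sqrt n\,\bar\theta,\qquad G_l\theta=\zeta\sqrt n\,(\bar\theta-\theta^l).
\end{equation}
Then $\sum_lG_l=0$ and
\begin{equation}\label{isometry}
\|\theta\|^2=\frac{\|X\theta\|^2}{D^2}+\frac1{n\zeta^2}\sum_l\|G_l\theta\|^2.
\end{equation}
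The vector $\theta^*$ with blocks $n^{-1/2}(x^*/D-\nabla f_l(x^*)/\zeta)$ satisfies $X\theta^*=x^*$ and $G_l\theta^*=\nabla f_l(x^*)$. Condition \eqref{size} says that $\|\theta^*\|\le1$.

Agent $j$ holds an estimate $\theta_{j,k}$ of $\theta^*$ and broadcasts $U_j\theta_{j,k}$. A tuple $U=(U_1,\dots,U_n)$ with $U_j\in\R^{p\times m}$ for some $p$ and $\|U_j\|\le1$ is called a \emph{signature}. For $\phi=(\phi_1;\dots;\phi_n)\in\R^{nm}$, let
\begin{equation}\label{B}
B_a(U)\phi=\frac1{\sigma_a}\sum_jw_{aj}U_j(\phi_j-\phi_{o(a)}),\qquad J(U)=B(U)^\top B(U),
\end{equation}
where $B(U)$ stacks the $B_a(U)$. The kernel of $J(U)$ contains the consensus subspace $\mathcal C=\{\one\otimes\theta:\theta\in\R^m\}$. We call $U$ \emph{regular} if the two are equal.

The default choice is the \emph{plain} signature $U_j=I$. It is regular, because $B(U)\phi=0$ implies $(W\otimes I)\phi=\phi$, and hence $\phi\in\mathcal C$.

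Fix a regular signature, and write $B_a$, $B$ and $J$ for its matrices. In iteration $k\ge1$, let $\hat\theta_{a,k}$ be the reading of port $a$ while the vectors $U_j\theta_{j,k}$ are sent. Agent $i$ computes the \emph{residual} $v_{i,k}\in\R^{nm}$,
\begin{equation}\label{v}
v_{i,k}=\sum_{a\in\mathcal A_i}\frac{B_a^\top}{\sigma_a}\Big(\hat\theta_{a,k}-\sum_jw_{aj}U_j\theta_{i,k}\Big)+\one\otimes\one_i\otimes\big(\nabla f_i(X\theta_{i,k})-G_i\theta_{i,k}\big).
\end{equation}
The first term compares what the agent hears with what it would hear if everyone shared its estimate. The second compares its gradient with the predicted gradient.

For each $l\in\mathcal V$, agent $i$ also keeps a relay variable $z^l_{i,k}\in\R^{nm}$ that follows the residual of agent $l$. It broadcasts this variable with a growing gain $\gamma_k$. The resulting noisy mixing state is $\hat z^l_{i,k}=\gamma_k\sum_jW_{ij}z^l_{j,k}+\xi^l_{i,k}$, where $\xi^l_{i,k}$ is the averaged port noise. The updates are
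\begin{subequations}\label{arrow}
\begin{align}
z^i_{i,k+1}&=(1-\beta_k)z^i_{i,k}+\beta_kv_{i,k},\label{arrowa}\\
z^l_{i,k+1}&=(1-\beta_k)z^l_{i,k}+\beta_k\gamma_k^{-1}\hat z^l_{i,k},\qquad l\ne i,\label{arrowb}\\
\theta_{i,k+1}&=\theta_{i,k}-\alpha_k\Big[\sum_lz^l_{i,k}\Big]_i,\label{arrowc}
\end{align}
\end{subequations}
where $[\,\cdot\,]_i$ is the $i$th block of length $m$. For any fixed $k_0\ge0$, the gains are
\begin{equation}\label{gains}
\alpha_k=(k+k_0)^{-3/4},\qquad\beta_k=(k+k_0)^{-2/3},\qquad\gamma_k=(k+k_0)^{1/4}.
\end{equation}
Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[t]
\caption{AR-row at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $n$, $i$, $D$, $\zeta$, a regular signature $U$, and $(w_a,\sigma_a)$ for $a\in\mathcal A_i$.
\State \textbf{Initialize:} $\theta_{i,1}=0$ and $z^l_{i,1}=0$ for all $l$.
\For{$k=1,2,\dots$}
\State Broadcast $U_i\theta_{i,k}$ and $\gamma_kz^1_{i,k},\dots,\gamma_kz^n_{i,k}$.
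\State Form $\hat\theta_{a,k}$ and $\hat z^l_{i,k}$ from the port readings.
\State Compute $v_{i,k}$ by \eqref{v} and update by \eqref{arrow}.
\State \textbf{Output:} $x_{i,k}=\frac1k\sum_{t=1}^kX\theta_{i,t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[How a link is used backwards]
A transmission from $j$ to $i$ measures $\theta_{j,k}-\theta_{i,k}$, and this is as informative for $j$ as for $i$. Only $i$ sees the measurement. After the smoothing in \eqref{arrowa}, however, it is a small signal. It can therefore be amplified and returned to $j$ along any directed path, with vanishing power and vanishing added noise.
\end{remark}

\begin{remark}[Comparison with existing methods]
Like Xi-row and R-Xi-row, AR-row uses agent indices, the number $n$ and the incoming weights. It also uses the local noise levels and the scales $D$ and $\zeta$. It does not use $r$, $H$, $\mu$ or $L$. Its cost is memory, since the relay variables of an agent have $n^3d$ entries.

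The amplification of shrinking errors is the principle of Schalkwijk and Kailath \cite{sk}. The relay \eqref{arrowb} is leader-following consensus, as used in \cite{yehu}, with the diminishing mixing of \cite{reisizadeh,source}. The output is a Polyak--Ruppert average \cite{polyak}; see \cite{mokkadem} for averaging with two timescales.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
Assumptions~\ref{ass:net}--\ref{ass:noise} hold throughout this section.

\subsection{Proof Sketch and Notations}
The analysis has four steps. Lemmas~\ref{lem:slow} and~\ref{lem:fast} give Lyapunov functions for the estimates and the relays. They lead to a moment bound and to almost sure convergence in Theorem~\ref{thm:as}. Theorem~\ref{thm:rate} then computes the error of AR-row for each signature. Finally, Theorem~\ref{thm:lower} shows that every linear algorithm is dominated by some signature, which gives the exact limit in Theorem~\ref{thm:limit}.

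Let $K_j=H_jX-G_j$ and $K=(K_1;\dots;K_n)\in\R^{m\times m}$. Then $\sum_jK_j=n\bar HX$. If $K\theta=0$, it follows that $X\theta=0$ and then that every $G_j\theta=0$. So $K$ is invertible by \eqref{isometry}. For $\phi\in\R^{nm}$, define
\[
\Theta\phi=K^{-1}(K_1\phi_1;\dots;K_n\phi_n),\qquad S_i\phi=\Theta\phi-\phi_i,\qquad\Lambda_i=XS_i.
\]
We have $\Theta(\one\otimes\theta)=\theta$, so $S_i$ and $\Lambda_i$ vanish on $\mathcal C$. Summing $K_j\Theta\phi=K_j\phi_j$ over $j$ gives
\begin{equation}\label{Lambda}
\Lambda_i\phi=(n\bar H)^{-1}\sum_jK_j(\phi_j-\phi_i).
\end{equation}
The error constant of a regular signature is
\begin{equation}\label{V}
V_i(U)=\tr\big(\Lambda_iJ(U)^\dagger\Lambda_i^\top\big).
\end{equation}

We next write AR-row compactly. Let $\Delta_k=(\theta_{1,k}-\theta^*;\dots;\theta_{n,k}-\theta^*)$. For $\delta\in\R^m$ and $\phi\in\R^{nm}$, set
\begin{align*}
q_l(\delta)&=\nabla f_l(x^*+X\delta)-\nabla f_l(x^*)-G_l\delta,\\
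h_l(\phi)&=\sum_{a\in\mathcal A_l}B_a^\top B_a\phi+\one\otimes\one_l\otimes q_l(\phi_l),\\
h(\phi)&=\sum_lh_l(\phi)=J\phi+\one\otimes\big(q_1(\phi_1);\dots;q_n(\phi_n)\big).
\end{align*}
Each $h_l$ is Lipschitz and vanishes at zero. Let $\mathbf e_{a,k}$ be the normalized noise in $\hat\theta_{a,k}$, and let $\mathbf e_k$ stack these vectors. Then
\begin{equation}\label{vsum}
v_{l,k}=h_l(\Delta_k)+\sum_{a\in\mathcal A_l}B_a^\top\mathbf e_{a,k},\qquad\sum_lv_{l,k}=h(\Delta_k)+B^\top\mathbf e_k.
\end{equation}

Write $z_k=(z^l_{i,k})_{l,i}$, $v_k=(v_{l,k})_l$ and $\mathbf h=(h_l)_l$. Write $\xi_k=(\xi^l_{i,k})_{l,i}$, with the unused entries $\xi^i_{i,k}$ set to zero. Define linear maps by
\[
(\mathcal Rv)^l_i=v_l,\qquad[\mathcal Sz]_i=\Big[\sum_lz^l_i\Big]_i,
\]
so that $\mathcal S\mathcal Rv=\sum_lv_l$. Let $W^{(l)}$ be $W$ with its $l$th row replaced by zero, and let $M$ be block diagonal with blocks $(I-W^{(l)})\otimes I$. Since $(I-W^{(l)})\one=\one_l$, the updates \eqref{arrow} become
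\begin{equation}\label{compact}
z_{k+1}=z_k-\beta_kM(z_k-\mathcal Rv_k)+\frac{\beta_k}{\gamma_k}\xi_k,\qquad\Delta_{k+1}=\Delta_k-\alpha_k\mathcal Sz_k.
\end{equation}

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the network, the signature, $k_0$ and $d,\mu,L,L_2,D,\zeta,\nu$. In particular, they do not depend on $k$ or on the instance.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:slow}
There is a symmetric $Q_1$ with $I\preceq Q_1\preceq CI$ such that $\langle Q_1\phi,h(\phi)\rangle\ge c\|\phi\|^2$ for all $\phi$.
\end{lemma}

\begin{lemma}\label{lem:fast}
The matrix $M$ is invertible. Let $\tau=\max_l\|(I-W^{(l)})^{-1}\one\|_\infty$. There is a diagonal $Q_2$ with $\tau^{-1}I\preceq Q_2\preceq n\tau I$ such that $\langle Q_2y,My\rangle\ge\|y\|^2/(2\tau)$ for all $y$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lyap}.

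\subsection{Almost Sure Convergence}
\begin{lemma}\label{lem:moment}
The iterates of AR-row satisfy $\E\|\Delta_k\|^4+\E\|z_k\|^4\le Ck^{-7/6}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

\begin{theorem}[Almost sure convergence at bounded power]\label{thm:as}
For every $i$, we have $\theta_{i,k}\to\theta^*$ and $x_{i,k}\to x^*$ almost surely. The first $k$ iterations of AR-row form a linear algorithm of energy $k+Ck^{11/12}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:moment}, $\sum_k\E\|\Delta_k\|^4<\infty$. Hence $\Delta_k\to0$ almost surely, and the averages converge as well. Linearity is clear from \eqref{v} and \eqref{arrow}. The lemma also gives
\begin{equation}\label{L2}
\|\Delta_t\|_{L^2}+\|z_t\|_{L^2}\le Ct^{-7/24}.
\end{equation}
Since $\|U_i\|\le1$ and $\|\theta^*\|\le1$, the expected energy of agent $i$ in iteration $t$ is at most
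\[
(1+Ct^{-7/24})^2+C\gamma_t^2t^{-7/12}\le1+Ct^{-1/12}.
\]
Summing over $t\le k$ finishes the proof.
\end{proof}

\subsection{Expected Convergence Rate}
\begin{theorem}[Exact error of AR-row]\label{thm:rate}
For every regular signature $U$, every instance in $\mathcal P(H)$, every agent $i$ and every $k\ge1$,
\[
\big|\,k\,\E\|x_{i,k}-x^*\|^2-V_i(U)\,\big|\le Ck^{-1/24}.
\]
\end{theorem}

\begin{proof}
By \eqref{second}, $\|q_l(\delta)-K_l\delta\|\le C\|\delta\|^2$. Thus
\[
\|h(\phi)-\mathcal H\phi\|\le C\|\phi\|^2,\qquad\text{where }\mathcal H\phi:=J\phi+\one\otimes K\Theta\phi.
\]
The range of $J$ is $\mathcal C^\perp$, and $\Theta(\one\otimes\theta)=\theta$. Substitution then shows that $\mathcal H$ is invertible, with
\begin{equation}\label{Hinv}
\mathcal H^{-1}g=J^\dagger g+\one\otimes\big(K^{-1}\bar g-\Theta J^\dagger g\big),\qquad\bar g=\frac1n\sum_j[g]_j.
\end{equation}
In particular, $[\mathcal H^{-1}g]_i=-S_iJ^\dagger g$ for $g\in\mathcal C^\perp$.

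The first recursion in \eqref{compact} can be written as
\[
z_t=\mathcal Rv_t+M^{-1}\Big(\frac{\xi_t}{\gamma_t}-\frac{z_{t+1}-z_t}{\beta_t}\Big).
\]
Apply $\mathcal S$, use \eqref{vsum} and the second recursion, and sum over $t\le k$. This gives
\begin{equation}\label{summed}
\mathcal H\sum_{t\le k}\Delta_t=-B^\top\sum_{t\le k}\mathbf e_t-\rho_k,
\end{equation}
where
\[
\rho_k=\sum_{t\le k}\frac{\Delta_{t+1}-\Delta_t}{\alpha_t}
-\mathcal SM^{-1}\sum_{t\le k}\frac{z_{t+1}-z_t}{\beta_t}
+\mathcal SM^{-1}\sum_{t\le k}\frac{\xi_t}{\gamma_t}
+\sum_{t\le k}\big(h(\Delta_t)-\mathcal H\Delta_t\big).
\]
We bound the four sums in $L^2$. Summation by parts turns the first into
\[
\frac{\Delta_{k+1}}{\alpha_k}-\frac{\Delta_1}{\alpha_1}-\sum_{t=2}^k\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\Delta_t.
\]
By \eqref{L2} and $0\le\alpha_t^{-1}-\alpha_{t-1}^{-1}\le Ct^{-1/4}$, its norm is at most $Ck^{3/4-7/24}=Ck^{11/24}$. The same argument bounds the second by $Ck^{2/3-7/24}=Ck^{9/24}$. The $\xi_t$ are independent and centered, so the third has norm at most $C(\sum_{t\le k}t^{-1/2})^{1/2}\le Ck^{1/4}$. By Lemma~\ref{lem:moment}, the fourth has norm at most $C\sum_{t\le k}t^{-7/12}\le Ck^{10/24}$. Therefore $\|\rho_k\|_{L^2}\le Ck^{11/24}$.

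The range of $B^\top$ is $\mathcal C^\perp$. Hence \eqref{Hinv} and \eqref{summed} imply
\[
\Big\|\sqrt k\,(x_{i,k}-x^*)-\frac1{\sqrt k}\Lambda_iJ^\dagger B^\top\sum_{t\le k}\mathbf e_t\Big\|_{L^2}\le Ck^{-1/24}.
\]
The $\mathbf e_t$ are independent with identity covariance. The subtracted term thus has second moment $\tr(\Lambda_iJ^\dagger JJ^\dagger\Lambda_i^\top)=V_i(U)\le C$, and the claim follows.
\end{proof}

\begin{remark}[Weaker assumptions]
Condition \eqref{second} and the fourth moments are not needed for the order $1/k$. With bounded variances alone, \eqref{drift} and \eqref{Phinext} in Appendix~\ref{app:moment} give $\E\Phi_{k+1}\le(1-c_1\alpha_k)\E\Phi_k+C\beta_k^2$. Take $\alpha_k=2/(c_1(k+k_0))$, $\beta_k=\alpha_k/c_0$, $\gamma_k=1$ and $k_0$ large. Induction then gives $\E\|X\theta_{i,k}-x^*\|^2=\mathcal O(1/k)$. This improves the near-$k^{-1/3}$ rate under the assumptions of \cite{source}, and requires no noise term to be bounded.
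\end{remark}

\subsection{Optimality Among All Linear Algorithms}
For $\theta\in\R^m$, consider the quadratic instance
\begin{equation}\label{quad}
\nabla f_j(x)=H_jx-K_j\theta,\qquad j\in\mathcal V.
\end{equation}
Its gradients at $X\theta$ are the vectors $G_j\theta$, which sum to zero. So $x^*=X\theta$ and $\theta^*=\theta$, and the instance belongs to $\mathcal P(H)$ whenever $\|\theta\|\le1$.

Fix any linear algorithm with $T$ slots, and condition on $\omega$. By induction on the slot, all signals are affine in $\theta$ and the noise vector $e=(e_{a,t})$. We may thus write the transmitted sequence $u_j\in\R^T$ and the output as
\begin{equation}\label{affine}
u_j=u_j^0+\Psi_j\theta+Z_je,\qquad x_i=x_i^0+A_i\theta+N_ie.
\end{equation}
Let $B(\Psi)$ be defined by \eqref{B} with $\Psi_j$ in place of $U_j$. The next identity is the basis of the lower bound.

\begin{lemma}[Data response and noise response]\label{lem:identity}
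Every linear algorithm satisfies $N_iB(\Psi)=A_iS_i$ for every $i$.
\end{lemma}

\begin{proof}
Deleting the constant terms of the agents' affine rules does not change $\Psi_j$, $A_i$ or $N_i$. We may therefore assume that these terms are zero. Given $\phi\in\R^{nm}$, run the algorithm with
\[
\theta=\Theta\phi,\qquad e=-B(\Psi)\phi.
\]
The datum of agent $j$ is then $K_j\Theta\phi=K_j\phi_j$. We claim that each agent $j$ also receives exactly the readings it would receive in the noise-free run with parameter $\phi_j$.

Suppose this holds before slot $t$. Then each agent $j$ sends the $t$th entry of $\Psi_j\phi_j$. Port $a$ reads the $t$th entry of
\[
\sum_jw_{aj}\Psi_j\phi_j-\sum_jw_{aj}\Psi_j(\phi_j-\phi_{o(a)})=\sum_jw_{aj}\Psi_j\phi_{o(a)}.
\]
This is its reading in the noise-free run with parameter $\phi_{o(a)}$, so the claim follows by induction.

Agent $i$ consequently outputs $A_i\phi_i$. By \eqref{affine}, its output is also $A_i\Theta\phi-N_iB(\Psi)\phi$. Equating the two expressions proves the lemma.
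\end{proof}

Let $B_0$ be the matrix $B(U)$ of the plain signature, and set
\[
E_0=\max_i\|S_iB_0^\dagger\|_F^2.
\]
This constant does not depend on the algorithm. Since $\ker B_0=\mathcal C\subseteq\ker S_i$, we have $S_i=S_iB_0^\dagger B_0$. Also $S_i\ne0$ for $n\ge2$, so $E_0>0$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every linear algorithm of energy $E$, there is a regular signature $U$ such that
\[
\varepsilon_i\ge\frac{V_i(U)}{E+E_0}\qquad\text{for all }i\in\mathcal V.
\]
\end{theorem}

\begin{proof}
Use \eqref{affine} at $\theta$ and $-\theta$, where $\|\theta\|\le1$, and average the two second moments. The noise is centered, has identity covariance and is independent of $\omega$. With the remaining expectations taken over $\omega$, we obtain
\begin{equation}\label{constraints}
\E\,\Psi_j^\top\Psi_j\preceq E\,I,\qquad
\E\|N_i\|_F^2+\big\|\E\,(A_i-X)^\top(A_i-X)\big\|\le\varepsilon_i.
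\end{equation}

The matrix with blocks $(\E\,\Psi_j^\top\Psi_l+E_0I)/(E+E_0)$, for $j,l\in\mathcal V$, is positive semidefinite. Factor it as $(U_j^\top U_l)_{j,l}$. By \eqref{constraints}, $U$ is a signature. By \eqref{B}, $J(U)$ is a linear function of the blocks $U_j^\top U_l$. Hence
\begin{equation}\label{Javg}
J:=J(U)=\frac{\E\,\tilde B^\top\tilde B}{E+E_0},\qquad\text{where }\tilde B=\big(B(\Psi);\sqrt{E_0}\,B_0\big).
\end{equation}
The presence of $B_0$ makes $U$ regular.

Fix $i$ with $\varepsilon_i<\infty$. Lemma~\ref{lem:identity} gives
\[
\Lambda_i=N_iB(\Psi)-(A_i-X)S_i=\tilde N_i\tilde B,\qquad
\tilde N_i=\Big[\,N_i,\ -E_0^{-1/2}(A_i-X)S_iB_0^\dagger\,\Big].
\]
By \eqref{constraints} and the choice of $E_0$, we have $\E\|\tilde N_i\|_F^2\le\varepsilon_i$. The Cauchy--Schwarz inequality and \eqref{Javg} now yield
\[
V_i(U)=\E\tr\big(\tilde N_i\tilde BJ^\dagger\Lambda_i^\top\big)
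\le\sqrt{\varepsilon_i}\,\big(\E\|\tilde BJ^\dagger\Lambda_i^\top\|_F^2\big)^{1/2}
=\sqrt{\varepsilon_i(E+E_0)V_i(U)}.
\]
Rearranging proves the theorem.
\end{proof}

To state the limit, write $J[\Gamma]$ for $J(U)$ viewed as a linear function of the Gram matrix $\Gamma=(U_j^\top U_l)_{j,l}$. Define
\begin{equation}\label{sdp}
V_i^*=\inf\left\{\tr Y:\ \begin{bmatrix}Y&\Lambda_i\\\Lambda_i^\top&J[\Gamma]\end{bmatrix}\succeq0,\ \ \Gamma\succeq0,\ \ \Gamma_{jj}\preceq I\text{ for all }j\right\}.
\end{equation}
Next, join each pair $i\ne j$ by the conductance
\begin{equation}\label{conductance}
g_{ij}=\sum_{a\in\mathcal A_i}\frac{w_{aj}^2}{\sigma_a^2}+\sum_{a\in\mathcal A_j}\frac{w_{ai}^2}{\sigma_a^2}.
\end{equation}
Let $\mathcal L$ be the Laplacian of this connected undirected network. Its effective resistances are $R_{ij}=(\one_i-\one_j)^\top\mathcal L^\dagger(\one_i-\one_j)$. Put
\begin{equation}\label{Vres}
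V_i^{\rm res}=\frac1{2n^2}\sum_{j,l}\Big[D^2\tr\big(\bar H^{-1}H_jH_l\bar H^{-1}\big)(R_{ij}+R_{il}-R_{jl})+\zeta^2\tr\big(\bar H^{-2}\big)R_{jl}\Big].
\end{equation}
Finally, let $\chi=\max_a|\{j\ne o(a):w_{aj}>0\}|$ be the largest number of other agents heard through one port.

\begin{theorem}[Exact noise limit]\label{thm:limit}
For every agent $i$,
\[
\lim_{E\to\infty}E\,\varepsilon_i^*(E)=\inf_{U\ {\rm regular}}V_i(U)=V_i^*,
\qquad\text{and}\qquad
\frac{V_i^{\rm res}}{\chi}\le V_i^*\le V_i^{\rm res}.
\]
If $\chi=1$, then $V_i^*=V_i^{\rm res}$, and AR-row with the plain signature attains the limit for all agents and all $H$ simultaneously.
\end{theorem}

\begin{proof}
\textbf{Step 1: The limit.} Theorem~\ref{thm:lower} gives $\liminf E\varepsilon_i^*(E)\ge\inf_UV_i(U)$. Conversely, fix a regular $U$ and stop AR-row at the largest $k$ for which the energy bound of Theorem~\ref{thm:as} is at most $E$. Then $k/E\to1$. Theorem~\ref{thm:rate} is uniform over $\mathcal P(H)$, so $\limsup E\varepsilon_i^*(E)\le V_i(U)$.

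\textbf{Step 2: The semidefinite program.} The constraints on $\Gamma$ in \eqref{sdp} describe exactly the Gram matrices of signatures. For a regular signature, $\Lambda_i$ vanishes on $\ker J$. By the Schur complement, the block inequality is then equivalent to $Y\succeq\Lambda_iJ^\dagger\Lambda_i^\top$. Thus $V_i^*\le\inf_UV_i(U)$.

Now let $(Y,\Gamma)$ be feasible and $0<\epsilon<1$. The matrix $\Gamma_\epsilon=(1-\epsilon)\Gamma+\epsilon\,\one\one^\top\otimes I$ comes from a regular signature, and $J[\Gamma_\epsilon]\succeq(1-\epsilon)J[\Gamma]$. Hence $(Y/(1-\epsilon),\Gamma_\epsilon)$ is feasible, and $\inf_UV_i(U)\le\tr Y/(1-\epsilon)$. Let $\epsilon\to0$.

\textbf{Step 3: Comparison with the resistor network.} For any signature, \eqref{B} and the Cauchy--Schwarz inequality give
\[
\phi^\top J(U)\phi\le\chi\sum_a\sum_{j\ne o(a)}\frac{w_{aj}^2}{\sigma_a^2}\|\phi_j-\phi_{o(a)}\|^2=\chi\,\phi^\top(\mathcal L\otimes I)\phi.
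\]
For regular $U$, both matrices have kernel $\mathcal C$, so $J(U)^\dagger\succeq\chi^{-1}\mathcal L^\dagger\otimes I$. The \emph{orthogonal} signature $U_j=\one_j\otimes I$ has $J(U)=\mathcal L\otimes I$. So does the plain signature when $\chi=1$. It remains to show that $\tr(\Lambda_i(\mathcal L^\dagger\otimes I)\Lambda_i^\top)=V_i^{\rm res}$.

By \eqref{Lambda}, this trace equals
\[
\frac1{n^2}\sum_{j,l}\Omega_{jl}\tr\big(\bar H^{-1}K_jK_l^\top\bar H^{-1}\big),\qquad
\Omega_{jl}=(\one_j-\one_i)^\top\mathcal L^\dagger(\one_l-\one_i)=\frac{R_{ij}+R_{il}-R_{jl}}2.
\]
From \eqref{XG}, $XX^\top=D^2I$, $XG_l^\top=0$ and $G_jG_l^\top=\zeta^2(n\one_j^\top\one_l-1)I$. Therefore
\[
K_jK_l^\top=D^2H_jH_l+\zeta^2(n\one_j^\top\one_l-1)I.
\]
Since $n\sum_j\Omega_{jj}-\sum_{j,l}\Omega_{jl}=\frac12\sum_{j,l}R_{jl}$, we obtain \eqref{Vres}.
\end{proof}

The first term of \eqref{Vres} is the cost of agreeing on the decision variable. The second is the cost of heterogeneous gradients. For the averaging problem, they add up to $\frac1n\sum_jR_{ij}$, which proves \eqref{headline}.

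When $\chi>1$, a near-optimal signature is found offline from \eqref{sdp}, using the network and $H$. The orthogonal signature needs no such knowledge and loses at most the factor $\chi$.

\begin{corollary}[Link directions do not matter]\label{cor:direction}
In the link model, the limit $V_i^*$ is unchanged if
\begin{enumerate}
\item[a)] any set of links is reversed, each keeping its noise level, and the network remains strongly connected;
\item[b)] each link is replaced by two opposite links with twice its noise variance;
\item[c)] each agent may send a different signal, of energy $E$, on each of its outgoing links.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\chi=1$, and the changes in a) and b) preserve \eqref{conductance}. In c), each link $a$ has its own response matrix $\Psi_a$, with $\E\,\Psi_a^\top\Psi_a\preceq E\,I$. For a link from $j$, put $B_a(\Psi)\phi=\sigma_a^{-1}\Psi_a(\phi_j-\phi_{o(a)})$. Lemma~\ref{lem:identity} holds with the same proof. The matrix $J=\E\,\tilde B^\top\tilde B/(E+E_0)$ still has kernel $\mathcal C$ and satisfies $J\preceq\mathcal L\otimes I$. The last step of the proof of Theorem~\ref{thm:lower} then gives $\varepsilon_i\ge V_i^{\rm res}/(E+E_0)$. AR-row remains admissible and attains this constant.
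\end{proof}

Part c) covers column-stochastic and Push--Pull methods. In the link model, none of them has a smaller error constant than the row-stochastic method AR-row.

\begin{remark}[Power and transients]\label{rem:transient}
Multiplying all messages by $s$ is equivalent to dividing every $\sigma_a$ by $s$. This multiplies the energy by $s^2$ and divides $V_i(U)$ by $s^2$. One iteration takes a fixed number of slots, so $T$ slots at average power $P$ give the error $(V_i(U)+o(1))/(PT)$. The message length therefore affects only the transient.

The transient does depend on link directions, through $\tau$, which is one plus the largest mean hitting time of $W$ and can be exponential in $n$. This is avoidable with routing information. Suppose that each agent knows its predecessor on a shortest path from each $l$, and that relay messages are sent by one agent at a time. Then \eqref{arrowb} can use the message of that predecessor alone. The matrix $W^{(l)}$ becomes a nilpotent zero-one matrix with $(I-W^{(l)})\one=\one_l$ and $\tau\le n$, and the proofs are unchanged.
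\end{remark}

\section{Numerical Examples}\label{sec:examples}
We evaluate the formulas for the averaging problem. All values follow from the results above; no simulation is involved.

\emph{Directed ring.} In the aggregated model, let $W_{ii}=W_{i,i-1}=1/2$ cyclically, with $n\ge3$ and $\sigma_a=\sigma$. Then $\chi=1$, and agents that are $s$ steps apart have $R_{ij}=4\sigma^2s(n-s)/n$. Thus
\[
V_i^*=\frac{2\sigma^2(n^2-1)}{3n}.
\]
For $n=10$, the best linear algorithm has error $(6.6+o(1))\sigma^2/E$.

\emph{Unbalanced chain.} In the same model, let $W_{i,i-1}=2/3$ and $W_{i,i+1}=1/3$ along a path, with $W_{11}=2/3$ and $W_{nn}=1/3$. Then $r_i\propto2^{-i}$, $r_{\min}=1/(2^n-1)$ and $R_{ij}=\frac95\sigma^2|i-j|$. Theorem~\ref{thm:limit} and Proposition~\ref{prop:scaling} give
\[
V_i^*\le\frac9{10}(n-1)\sigma^2,\qquad\text{whereas \eqref{rxi} has}\quad\liminf_{k\to\infty}E_k\varepsilon_{i,k}\ge\frac{(2^n-1)^2}{8n^3}\sigma^2.
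\]
For $n=30$, the first constant is at most $26.1\sigma^2$ and the second exceeds $5\times10^{12}\sigma^2$.

\emph{One weak link.} In the link model, take a directed ring with noise level $\sigma$, except for one link with level $\sigma/\eta$. Deleting that resistor can only increase the resistances, so $V_i^*\le(n-1)\sigma^2/2$ for every $\eta>0$. This includes the agent that hears the network only through the weak link. Its accuracy comes from the corrections that others compute from its own transmissions. The convergence to this limit is not uniform in $\eta$: with Gaussian noise, the weak link carries at most $\eta^2E/(2\sigma^2)$ nats.

\emph{Complete graph.} In the aggregated model with $W=\one\one^\top/n$ and $\sigma_a=\sigma$, we have $\chi=n-1$ and $V_i^{\rm res}=(n-1)\sigma^2$. The plain signature has $J=\sigma^{-2}(I-W)\otimes I$, and the computation in Step~3 above gives $V_i(U)=2\sigma^2(n-1)/n$. Hence $\sigma^2\le V_i^*<2\sigma^2$. Superposition of signals can therefore realize the gain $\chi$ in Theorem~\ref{thm:limit}, up to a factor of two.

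\section{Conclusion}\label{sec:conclusion}
We determined the exact asymptotic accuracy of linear distributed optimization over noisy strongly connected networks. It is the value of a semidefinite program, and row-stochastic mixing reaches it without any eigenvector estimate. With separately received links, it is given by undirected effective resistances, so one-way links and the lack of out-neighbor information cost nothing at first order. The best transient, the least memory needed to reach the limit, and the corresponding limit on time-varying graphs remain open.

\appendices

\section{Proofs of Lemmas~\ref{lem:slow} and~\ref{lem:fast}}\label{app:lyap}
\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $\delta=\frac1n\sum_j\phi_j\in\R^m$, and let $\bar\delta\in\R^d$ be the mean of the blocks $\delta^l$ of $\delta$. Decompose $\phi$ into the orthogonal projections
\[
\Pi_1\phi=\phi-\one\otimes\delta,\qquad
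\Pi_2\phi=\one\otimes\one\otimes\bar\delta,\qquad
\Pi_3\phi=\one\otimes(\delta-\one\otimes\bar\delta),
\]
and denote their norms by $s_1,s_2,s_3$. Then $s_2=n\|\bar\delta\|$ and $s_3^2=n\sum_l\|\delta^l-\bar\delta\|^2$. Smoothness, \eqref{XG} and $\sum_lG_l=0$ give
\begin{gather*}
\|q_l(\phi_l)-q_l(\delta)\|\le Cs_1,\qquad
\|q_l(\delta)-\zeta\sqrt n(\delta^l-\bar\delta)\|\le Cs_2,\\
\sum_lq_l(\delta)=n\big(\nabla F(x^*+D\sqrt n\,\bar\delta)-\nabla F(x^*)\big).
\end{gather*}
The term $J\phi$ of $h(\phi)$ lies in $\mathcal C^\perp$, and the other term lies in $\mathcal C$. Using regularity in the first line below and strong convexity in the second, we get
\begin{align*}
\langle\Pi_1\phi,h(\phi)\rangle&=\phi^\top J\phi\ge\|J^\dagger\|^{-1}s_1^2,\\
\langle\Pi_2\phi,h(\phi)\rangle&=n\Big\langle\bar\delta,\sum_lq_l(\phi_l)\Big\rangle\ge\mu D\sqrt n\,s_2^2-C's_1s_2,\\
\langle\Pi_3\phi,h(\phi)\rangle&=n\sum_l\langle\delta^l-\bar\delta,q_l(\phi_l)\rangle\ge\zeta\sqrt n\,s_3^2-C'(s_1+s_2)s_3,
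\end{align*}
for a constant $C'$. Put $\lambda=\min\{\|J^\dagger\|^{-1},\mu D\sqrt n,\zeta\sqrt n\}$ and $\varrho=(C'/\lambda)^2$. By Young's inequality, the three right-hand sides are at least
\[
\lambda s_1^2,\qquad\frac\lambda2(s_2^2-\varrho s_1^2),\qquad\frac\lambda2\big(s_3^2-2\varrho s_1^2-2\varrho s_2^2\big),
\]
respectively. Hence $Q_1=(1+2\varrho)^2\Pi_1+(1+2\varrho)\Pi_2+\Pi_3$ satisfies $\langle Q_1\phi,h(\phi)\rangle\ge\frac\lambda2\|\phi\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
We use the standard diagonal Lyapunov function of an M-matrix. Fix $l$ and let $A=I-W^{(l)}$. Since $W$ is irreducible and stochastic, $W^{(l)}$ has spectral radius below one. So $A^{-1}=\sum_{s\ge0}(W^{(l)})^s\ge I$ entrywise.

The entries of $\mathbf p=A^{-1}\one$ lie in $[1,\tau]$, and those of $\mathbf p'=A^{-\top}\one$ lie in $[1,n\tau]$. Let $P_l=\diag(p_i'/p_i)$ and $Y=P_lA+A^\top P_l$. The matrix $Y$ is symmetric with nonpositive off-diagonal entries, and
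\[
Y\mathbf p=P_l\one+\one\ge\mathbf p/\tau.
\]
Gershgorin's theorem, applied to $\diag(\mathbf p)^{-1}Y\diag(\mathbf p)$, gives $Y\succeq I/\tau$. Take $Q_2$ block diagonal with blocks $P_l\otimes I$.
\end{proof}

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}
\begin{proof}
Let $\mathcal F_k$ be generated by the noise of iterations $1,\dots,k-1$. Define
\[
y_k=z_k-\mathcal R\mathbf h(\Delta_k),\qquad\Phi_k=\|\Delta_k\|_{Q_1}^2+\|y_k\|_{Q_2}^2.
\]
By \eqref{compact},
\[
\Delta_{k+1}=\Delta_k-\alpha_k\big(h(\Delta_k)+\mathcal Sy_k\big),\qquad y_{k+1}=y_k'+\beta_k\eta_k,
\]
where
\begin{align*}
y_k'&=y_k-\beta_kMy_k-\mathcal R\big(\mathbf h(\Delta_{k+1})-\mathbf h(\Delta_k)\big),\\
\eta_k&=M\mathcal R\big(v_k-\mathbf h(\Delta_k)\big)+\xi_k/\gamma_k.
\end{align*}
Both $\Delta_{k+1}$ and $y_k'$ are $\mathcal F_k$-measurable. By \eqref{vsum}, $\eta_k$ is a deterministic linear function of the noise of iteration $k$. It is centered and independent of $\mathcal F_k$, and $\E\|\eta_k\|^4\le C$. Steps 1 and 2 use only $\alpha_k\le\beta_k\le1\le\gamma_k$, and their constants do not depend on the gains.

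\textbf{Step 1: The drift.} Let $\Phi_k'=\|\Delta_{k+1}\|_{Q_1}^2+\|y_k'\|_{Q_2}^2$. Since $\mathbf h$ is Lipschitz and vanishes at zero,
\[
\|\Delta_{k+1}-\Delta_k\|+\|\mathbf h(\Delta_{k+1})-\mathbf h(\Delta_k)\|\le C\alpha_k(\|\Delta_k\|+\|y_k\|).
\]
Expanding the two squares and applying Lemmas~\ref{lem:slow} and~\ref{lem:fast} gives
\begin{align*}
\Phi_k'\le{}&\Phi_k-c\alpha_k\|\Delta_k\|^2-c\beta_k\|y_k\|^2+C\alpha_k\|\Delta_k\|\|y_k\|\\
&+C\alpha_k^2\|\Delta_k\|^2+C(\alpha_k+\beta_k^2)\|y_k\|^2.
\end{align*}
In particular, $\Phi_k'\le C\Phi_k$ for every $k$. The cross term is at most $\frac c2\alpha_k\|\Delta_k\|^2+\frac{C^2}{2c}\alpha_k\|y_k\|^2$. Hence there are $c_0,c_1\in(0,1)$ such that
\begin{equation}\label{drift}
\Phi_k'\le(1-c_1\alpha_k)\Phi_k\qquad\text{whenever }\max\{\beta_k,\alpha_k/\beta_k\}\le c_0.
\end{equation}

\textbf{Step 2: The noise.} We have
\begin{equation}\label{Phinext}
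\Phi_{k+1}=\Phi_k'+2\beta_k\langle Q_2y_k',\eta_k\rangle+\beta_k^2\|\eta_k\|_{Q_2}^2.
\end{equation}
The middle term has conditional mean zero, and its square is at most $4\beta_k^2\Phi_k'\|\eta_k\|_{Q_2}^2$. Squaring \eqref{Phinext} therefore gives, for a constant $C_1$,
\[
\E[\Phi_{k+1}^2\mid\mathcal F_k]\le(\Phi_k')^2+C\beta_k^2\Phi_k'+C\beta_k^4\le(\Phi_k'+C_1\beta_k^2)^2.
\]
Let $\psi_k=\|\Phi_k\|_{L^2}$. By Minkowski's inequality, $\psi_{k+1}\le\|\Phi_k'\|_{L^2}+C_1\beta_k^2$.

\textbf{Step 3: The recursion.} Write $s=k+k_0$, and set $s_1=\max\{c_0^{-12},(2/c_1)^4\}$. For $s\ge s_1$, the gains \eqref{gains} meet the condition in \eqref{drift}, so
\[
\psi_{k+1}\le(1-c_1s^{-3/4})\psi_k+C_1s^{-4/3}.
\]
Initially, $\|\Delta_1\|^2\le n$ and $z_1=0$, so $\psi_1\le C$. Since $\psi_{k+1}\le C\psi_k+C_1$ always holds, $\psi_k$ is bounded uniformly over the instances at the first index with $s\ge s_1$. Choose $C_2\ge2C_1/c_1$ such that $\psi_k\le C_2s^{-7/12}$ at that index. If this bound holds at some $k$ with $s\ge s_1$, then
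\[
\psi_{k+1}\le C_2s^{-7/12}\Big(1-\frac{c_1}2s^{-3/4}\Big)\le C_2s^{-7/12}\Big(1-\frac1s\Big)\le C_2(s+1)^{-7/12}.
\]
By induction, $\psi_k\le Ck^{-7/12}$ for all $k$. Finally, $\|\Delta_k\|^2+\|z_k\|^2\le C\Phi_k$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{nedic09} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, 2009.
\bibitem{nedic15} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~3, 2015.
\bibitem{pushpull} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push--pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~1, 2021.
\bibitem{mai} V. S. Mai and E. H. Abed, ``Distributed optimization over directed graphs with row stochasticity and constraint regularity,'' \emph{Automatica}, vol.~102, 2019.
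\bibitem{xirow} C. Xi, V. S. Mai, R. Xin, E. H. Abed, and U. A. Khan, ``Linear convergence in optimization over directed graphs with row-stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~10, 2018.
\bibitem{reisizadeh} H. Reisizadeh, B. Touri, and S. Mohajer, ``Distributed optimization over time-varying graphs with imperfect sharing of information,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~7, 2023.
\bibitem{pu20} S. Pu, ``A robust gradient tracking method for distributed optimization over directed networks,'' arXiv:2003.13980, 2020.
\bibitem{wangbasar} Y. Wang and T. Ba\c{s}ar, ``Gradient-tracking-based distributed optimization with guaranteed optimality under noisy information sharing,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~8, 2023.
\bibitem{vra} S. Zhao, S. Song, and Y. Liu, ``A variance-reduced aggregation based gradient tracking method for distributed optimization over directed networks,'' arXiv:2307.14776, 2023.
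\bibitem{zhaoliu} S. Zhao and Y. Liu, ``Efficient gradient tracking algorithms for distributed optimization problems with inexact communication,'' arXiv:2501.05737, 2025.
\bibitem{source} Y. Wang, M. Wang, and X. Cao, ``Noise-robust distributed optimization over directed graphs with row stochastic matrices,'' arXiv:2609.29481, 2026.
\bibitem{rajagopal} R. Rajagopal and M. J. Wainwright, ``Network-based consensus averaging with general noisy channels,'' arXiv:0805.0438, 2008.
\bibitem{jha} S. K. Jha, P. Mayekar, and H. Tyagi, ``Fundamental limits of over-the-air optimization: Are analog schemes optimal?'' arXiv:2109.05222, 2021.
\bibitem{elias} P. Elias, ``Networks of Gaussian channels with applications to feedback systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, no.~3, 1967.
\bibitem{butman} S. Butman, ``A general formulation of linear feedback communication systems with solutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~3, 1969.
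\bibitem{chance} Z. Chance and D. J. Love, ``Concatenated coding for the AWGN channel with noisy feedback,'' arXiv:0909.0105, 2009.
\bibitem{kkt} H. Nam, J. Jang, V. Tripathi, and D. J. Love, ``KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels,'' arXiv:2609.32118, 2026.
\bibitem{barooah} P. Barooah and J. P. Hespanha, ``Estimation on graphs from relative measurements,'' \emph{IEEE Control Syst. Mag.}, vol.~27, no.~4, 2007.
\bibitem{schulman} S. Rajagopalan and L. Schulman, ``A coding theorem for distributed computation,'' in \emph{Proc. 26th ACM Symp. Theory of Computing}, 1994.
\bibitem{sk} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, 1966.
\bibitem{yehu} M. Ye and G. Hu, ``Distributed Nash equilibrium seeking by a consensus based approach,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~9, 2017.
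\bibitem{polyak} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol.~30, no.~4, 1992.
\bibitem{mokkadem} A. Mokkadem and M. Pelletier, ``Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms,'' \emph{Ann. Appl. Probab.}, vol.~16, no.~3, 2006.
\end{thebibliography}

\end{document}
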